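# Reward Recovery from Suboptimal Demonstrators: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) from suboptimal demonstrators produces the set of rewards under which every demonstrator meets a declared suboptimality level. Kim, Deshmukh, Vlassis and Zhang (2026) measure the quality of this set by its *gap*, the worst-case suboptimality of the ground-truth policy, and prove two upper bounds on it. We determine the gap exactly. For every Markov decision process and every dataset, it equals the smaller of two explicit quantities. One of them sharpens both earlier bounds. The other is the value of a linear program and can tend to zero while both earlier bounds are vacuous. For a deterministic ground-truth policy and below an explicit threshold, the gap equals the least product of suboptimality level and concentrability coefficient over mixtures of demonstrators. We also obtain necessary and sufficient conditions for recovery. On the computational side, the linear program overestimates the gap by at most the smallest declared level, and improving this error by any constant factor is NP-hard. If rewards are normalized to the unit box instead of the simplex, the gap of a deterministic policy is computable exactly in polynomial time.

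## 1 Introduction

The demonstrations available for IRL seldom come from an optimal agent. Kim, Deshmukh, Vlassis and Zhang [1] model this by attaching to each demonstrator an upper bound on its suboptimality and keeping all rewards that respect these bounds. They ask when every remaining reward makes the unobserved ground-truth policy nearly optimal.

They give two sufficient conditions. The first requires a mixture of the demonstrators to be close to the ground truth in occupancy. The second requires every bad reward to be ruled out by a nearly tight demonstrator constraint. Neither comes with a lower bound, so it has remained open which datasets permit recovery and how large the error is.

We answer both questions in the model of [1].

- **Exact value.** The gap equals $\min\{U,V\}$ for two explicit quantities $U$ and $V$ (Theorem 3.2). Both guarantees of [1] follow from the inequality $\mathrm{Gap}\le V$ alone.
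- **Coverage.** Small gaps are determined by a fractional covering program, exactly for deterministic policies and within a factor $1-1/|A|$ in general (Theorem 3.4). This characterizes exact and asymptotic recovery.
- **Computation.** The quantity $U$ is a linear program (LP) and exceeds the gap by at most the smallest declared level. This error is optimal among polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$ (Theorem 3.8). Theorem 3.7 adds multiplicative guarantees and an exact algorithm for box-normalized rewards.

**Related work.** Feasible reward sets go back to Ng and Russell [2] and were developed by Metelli et al. [3]. Poiani et al. [4] add suboptimal experts to an optimal one. Lazzati et al. [5] study the learnability of the feasible set of a single suboptimal expert. The closest work is [1], whose model we use and whose two bounds are, to our knowledge, the best available on the gap. The gap is also a maximum regret over a reward polytope in the sense of Regan and Boutilier [6], and Xu and Mannor [7] showed that minimax regret under general reward uncertainty is NP-hard. Appendix A credits the techniques we borrow.

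**Organization of the paper.** Section 2 recalls the model and the known guarantees. Section 3.1 states the exact formula, Section 3.2 treats coverage, and Section 3.3 treats computation. Section 4 compares the bounds on an example. The proofs are in Appendices B–F.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $z_+$ for the entrywise positive part of $z$. Vector inequalities are entrywise, and $\min\emptyset=\infty$.

### 2.1 Discounted MDPs and occupancy measures

Fix a reward-free Markov decision process (MDP) $(S,A,P,\mu_0,\gamma)$ with $S$ and $A$ finite, $|A|\ge2$ and $\gamma\in(0,1)$. Let $n=|S||A|$, and let $i$ range over state–action pairs. The occupancy measure of a policy $\pi$ is
$$d^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\pi(s_h=s,\ a_h=a).$$
Put $M(s',(s,a))=\mathbf 1\{s'=s\}-\gamma P(s'\mid s,a)$. We use the following standard facts [8]. The occupancy measures form the polytope $\Phi=\{d\ge0: Md=(1-\gamma)\mu_0\}$. Every $d\in\Phi$ has mass one and comes from a stationary policy. For every reward $r\in\mathbb R^n$,
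$$J(r):=\max_{x\in\Phi}r^\top x=\min\{(1-\gamma)\mu_0^\top v: M^\top v\ge r\}.$$
The suboptimality of $d$ is $\mathrm{SubOpt}(r,d)=J(r)-r^\top d$. As a function of $r$, it is continuous, convex, positively homogeneous, and unchanged by adding a constant.

### 2.2 IRL from multiple suboptimal demonstrators

**Feasible reward set.** A dataset is $\mathcal D=\{(d^k,\epsilon^k)\}_{k=1}^K$ with $K\ge1$, $d^k\in\Phi$ and $\epsilon^k\in[0,1]$. Write $\epsilon_{\min}=\min_k\epsilon^k$.

Rewards lie in a polytope $\mathcal C\subset\mathbb R^n$. The theory in [1] uses the simplex $\Delta=\Delta(S\times A)$, and we also consider the box $\square=[0,1]^n$. For a ground-truth occupancy $d^\star\in\Phi$, define
$$\mathcal R(\mathcal D)=\{r\in\mathcal C:\mathrm{SubOpt}(r,d^k)\le\epsilon^k\ \ \forall k\},\qquad \mathrm{Gap}=\max_{r\in\mathcal R(\mathcal D)}\mathrm{SubOpt}(r,d^\star).\tag{1}$$
We assume $\mathcal R(\mathcal D)\ne\emptyset$. This is automatic for $\Delta$ and $\square$, which contain a constant reward.

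Let $Z=\operatorname{supp}d^\star$. We call $d^\star$ *avoidable* if every state $s$ has an action $a$ with $(s,a)\notin Z$. The occupancy of every deterministic policy is avoidable.

**Known guarantees.** Let $\mathcal C=\Delta$, and let the dataset be consistent with the ground truth. The *proximity bound* [1, Theorem 3.6] is
$$\mathrm{Gap}\le\min_{(d,\epsilon)\in\operatorname{conv}\mathcal D}\{\epsilon+\|d-d^\star\|_1\}.\tag{2}$$
The *witness condition* at level $\delta\ge0$ requires the following. For every $r\in\Delta$ with $\mathrm{SubOpt}(r,d^\star)>\delta$, there are $k\in[K]$ and $r'\in\Delta$ such that
$$\mathrm{SubOpt}(r',d^\star)=0,\qquad (r-r')^\top(d^\star-d^k)>0,\qquad \mathrm{SubOpt}(r',d^k)\in[\epsilon^k-\delta,\epsilon^k].\tag{3}$$
It implies $\mathrm{Gap}\le\delta$ [1, Theorem 3.7].

Our results do not assume consistency. Thus $d^\star$ may also be the occupancy of any candidate policy whose worst-case regret is to be certified.

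## 3 Exact recovery guarantees

### 3.1 The value of the gap

**Two certificates.** Let $\sigma(z)=\max_{r\in\mathcal C}r^\top z$. Then $\sigma(z)=\max_i z_i$ for the simplex and $\sigma(z)=\|z_+\|_1$ for the box.

**Definition 3.1.** The *extrapolation value* $U$ and the *mixing value* $V$ are
$$U=\min_{t\ge1,\ (d,\epsilon)\in\operatorname{conv}\mathcal D,\ y\in\Phi}\Big\{t\epsilon+\sigma\big(td-(t-1)y-d^\star\big)\Big\},$$
$$V=\max_{x\in\Phi}\ \min_{(d,\epsilon)\in\operatorname{conv}(\mathcal D\cup\{(x,0)\})}\Big\{\epsilon+\sigma(d-d^\star)\Big\}.$$

In $U$, we may approach $d^\star$ along the ray from any occupancy $y$ through a mixture $d$. The price is that the mixture's level is multiplied by $t$. In $V$, an adversary names a competitor $x$, which then joins the dataset at level zero.

**Theorem 3.2 (Main theorem).** *For every MDP, every polytope $\mathcal C$, every dataset with $\mathcal R(\mathcal D)\neq\emptyset$ and every $d^\star\in\Phi$,*
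$$\mathrm{Gap}=\min\{U,V\}\qquad\text{and}\qquad U-\epsilon_{\min}\le\mathrm{Gap}\le U.$$
*Moreover, $U$ is the value of the LP*
$$\max_{r\in\mathcal C,\ v}\ (1-\gamma)\mu_0^\top v-r^\top d^\star\quad\text{s.t.}\quad M^\top v\ge r,\quad(1-\gamma)\mu_0^\top v-r^\top d^k\le\epsilon^k\ \ \forall k.\tag{4}$$

Appendix B contains the proof. Since $\mathcal C$ is arbitrary, the theorem also covers polytopes of feature-based rewards and the pairwise performance constraints of [1, Appendix L].

**Comparison with the known guarantees.** Both results of [1] are special cases.

**Corollary 3.3.**

1. *Both $U$ and $V$ are at most $\min_{(d,\epsilon)\in\operatorname{conv}\mathcal D}\{\epsilon+\sigma(d-d^\star)\}$. In particular, $\|d-d^\star\|_1$ in (2) can be replaced by $\max_i(d_i-d_i^\star)$.*
2. *We have $\mathrm{Gap}\le\delta$ if and only if $U\le\delta$ or*
$$\text{every }r\in\mathcal C\text{ with }\mathrm{SubOpt}(r,d^\star)>\delta\text{ satisfies }r^\top(d^\star-d^k)\ge\epsilon^k-\delta\text{ for some }k.\tag{5}$$
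*Condition (5) is equivalent to $V\le\delta$. For $\mathcal C=\Delta$, it follows from the witness condition.*

The proof is also in Appendix B. Section 4 shows that neither $U$ nor $V$ can be dropped from the formula.

### 3.2 Coverage is necessary and sufficient

**Covering cost.** Regard $\epsilon^k$ as the price of one unit of $d^k$. The cheapest way to cover $d^\star$ costs
$$\mathrm{Cov}=\min\Big\{\sum_k\lambda_k\epsilon^k:\ \lambda\ge0,\ \sum_k\lambda_kd^k\ge d^\star\Big\}=\min_{\substack{(d,\epsilon)\in\operatorname{conv}\mathcal D\\ Z\subseteq\operatorname{supp}d}}\ \epsilon\cdot\max_{i\in Z}\frac{d_i^\star}{d_i}.\tag{6}$$
The second form follows by normalizing $\lambda$. Its last factor is the single-policy concentrability coefficient of $d^\star$ with respect to $d$.

Let $d_{\min}=\min_{i\in Z}d^\star_i$. Set $\theta=d_{\min}/(n-1)$ for the simplex and $\theta=d_{\min}$ for the box. Set $\beta=1$ if $d^\star$ is avoidable and $\beta=1-1/|A|$ otherwise.

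**Theorem 3.4.** *For $\mathcal C\in\{\Delta,\square\}$,*
$$\beta\min\{\mathrm{Cov},\theta\}\le\mathrm{Gap}\le U\le\mathrm{Cov}.$$
*In particular, if $d^\star$ is avoidable and either $\mathrm{Gap}$ or $\mathrm{Cov}$ is below $\theta$, then $\mathrm{Gap}=\mathrm{Cov}$.*

Appendix C proves the theorem and shows that neither $\beta$ nor $\theta$ can be increased in general.

**Recovery criterion.** Define
$$\kappa=\max_{i\in Z}\ \min_{k:\,d^k_i>0}\ \frac{\epsilon^k}{d^k_i}.$$

**Corollary 3.5.** *Let $\mathcal C\in\{\Delta,\square\}$. Then $\beta\min\{d_{\min}\kappa,\theta\}\le\mathrm{Gap}\le\kappa$, and the following hold.*

1. *$\mathrm{Gap}=0$ if and only if every pair in $Z$ is visited by a demonstrator with $\epsilon^k=0$.*
2. *Along a sequence of datasets with the MDP and $d^\star$ fixed, $\mathrm{Gap}\to0$ if and only if $\kappa\to0$.*
3. *If $d^\star$ comes from a deterministic stationary policy and $\mathrm{Gap}<\theta$, then a sub-dataset of at most $|S|$ demonstrators has the same gap.*

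Part 3 is a quantitative counterpart of [1, Remark 3.8], which obtains a finite dataset by compactness. Section 4 shows that $|S|$ demonstrators can be necessary.

**Limits of recovery.** The demonstrators may all be far from $d^\star$ in occupancy. A small gap does, however, require a small declared level. Define
$$w=\max_{i\notin Z}\max_{x\in\Phi}x_i,\qquad G_0=\max_{r\in\Delta}\mathrm{SubOpt}(r,d^\star)=\max_i\mathrm{SubOpt}(e_i,d^\star),$$
with $w=0$ if $Z=S\times A$. The number $G_0$ is the gap on the simplex when there are no data.

**Proposition 3.6.**

1. *On the simplex, $\mathrm{Gap}\ge\min\{\epsilon_{\min},w\}$. On the box, $\mathrm{Gap}\ge\epsilon_{\min}$ if $d^\star$ is avoidable.*
2. *For every dataset, the witness condition fails at every level $\delta<w$.*
3. *If $d^\star$ is avoidable, then $w\ge(1-\gamma)G_0$.*

The proof is in Appendix D. For a deterministic ground truth, the witness condition can therefore improve on the data-free bound by at most a factor $1-\gamma$. Theorem 3.4 gives a coverage guarantee that extends down to zero.

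### 3.3 Computing the gap

**Algorithms.** Problem (1) maximizes a convex function over a polytope, so its tractability is not evident. In this subsection all inputs are rational.

**Theorem 3.7.** *Let $d^\star$ be avoidable.*

1. *On the box,*
$$V=\min\Big\{\sum_k\lambda_k\epsilon^k+\Big\|\Big(d^\star-\sum_k\lambda_kd^k\Big)_+\Big\|_1:\ \lambda\ge0,\ \sum_k\lambda_k\le1\Big\}.$$
*Hence two LPs of polynomial size compute $\mathrm{Gap}$ exactly.*
2. *On the simplex, $B=\min\{U,G_0\}$ is computable in polynomial time and*
$$\mathrm{Gap}\le B\le\Big(1+\frac1{\sqrt{1-\gamma}}\Big)\mathrm{Gap}.$$
*If $\epsilon_{\min}\le w$, then $B\le2\,\mathrm{Gap}$.*

Appendix E contains the proof.

**Matching hardness.** On the simplex, both the additive error $\epsilon_{\min}$ and the factor $2$ are optimal.

**Theorem 3.8.** *Let $\mathcal C=\Delta$, and fix $\eta\in(0,1/2)$ and $\tau\in\{0,1\}$. It is NP-hard to distinguish*
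$$\mathrm{Gap}\ge(\tau+1-\eta)\,\epsilon_{\min}\qquad\text{from}\qquad\mathrm{Gap}\le(\tau+\eta)\,\epsilon_{\min}.$$
*This holds even if the ground-truth policy and all demonstrators are deterministic and all levels are equal and positive. For $\tau=1$, it holds on instances with $\epsilon_{\min}\le w$.*

The reduction is in Appendix F. Suppose $\mathrm P\ne\mathrm{NP}$. The case $\tau=0$ shows that no polynomial-time upper bound on the gap has error at most $c\,\epsilon_{\min}$ for a constant $c<1$. It also rules out every constant approximation factor. The case $\tau=1$ rules out every constant factor below $2$ in the regime $\epsilon_{\min}\le w$.

**Limitations.** Like the guarantees of [1], ours concern exact occupancies and do not include sampling error. The reduction takes $\gamma$ close to one, so the best approximation factor for a fixed $\gamma$ remains open. Finally, the gap is a worst case over $\mathcal R(\mathcal D)$, and a particular rule for selecting a reward may do better than our lower bounds.

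## 4 A worked example

**MDP and dataset.** Take $m\ge2$ absorbing states, uniform $\mu_0$, actions $\{0,1\}$ and $\mathcal C=\Delta$. The ground truth always plays $0$. Demonstrator $k\in[m]$ plays $0$ in state $k$, plays $1$ elsewhere, and has level $\epsilon$. This is a simplified version of the specialist demonstrators in the experiments of [1].

**Results.** Here $w=G_0=1/m$. Every mixture has $\|d-d^\star\|_1=2(1-1/m)$. A cover needs $\lambda_k\ge1$ for all $k$, so $\mathrm{Cov}=m\epsilon$. For $m\epsilon<\theta$, the guarantees compare as follows.

| Guarantee | Conclusion |
|---|---|
| No data | $\mathrm{Gap}\le1/m$ |
| Proximity bound (2) | $\mathrm{Gap}\le\epsilon+2(1-1/m)$ |
| Witness condition (3) | Fails for every $\delta<1/m$ |
| Theorem 3.4 | $\mathrm{Gap}=m\epsilon$ |

As $\epsilon\to0$, the gap vanishes, while neither earlier guarantee improves on having no data. Deleting any demonstrator gives $\mathrm{Cov}=\infty$ and hence $\mathrm{Gap}\ge\theta$, so all $|S|$ demonstrators are needed.

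The example also separates $U$ from $V$. Apply Lemma B.1 to the reward with $r(s,0)=0$ and $r(s,1)=1/m$ for all $s$. This gives $V\ge(m-1)/m^2$, so $U<V$ for small $\epsilon$. For $\epsilon=1$, the same lemma gives $V\le1/m<1\le U$.

## 5 Conclusion

The recovery error of the feasible reward set is the smaller of an extrapolation value and a mixing value. Recovery occurs precisely when each pair used by the ground truth is visited by a demonstrator whose declared level is small relative to its occupancy of that pair. One LP locates the error to within the smallest declared level, and no polynomial-time method improves this by a constant factor unless $\mathrm P=\mathrm{NP}$.

## References

[1] K. Kim, S. Deshmukh, N. Vlassis, and J. Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903, 2026.

[2] A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

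[3] A. M. Metelli, G. Ramponi, A. Concetti, and M. Restelli. Provably efficient learning of transferable rewards. *ICML*, 2021.

[4] R. Poiani, G. Curti, A. M. Metelli, and M. Restelli. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.

[5] F. Lazzati, M. Mutti, and A. M. Metelli. Reward compatibility: A framework for inverse RL. arXiv:2501.07996, 2025.

[6] K. Regan and C. Boutilier. Regret-based reward elicitation for Markov decision processes. *UAI*, 2009.

[7] H. Xu and S. Mannor. Parametric regret in uncertain Markov decision processes. *IEEE CDC*, 2009.

[8] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[9] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

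[11] L. Zhao, M. Wang, and Y. Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*, 2024.

[12] L. Fluri, L. Lang, A. Abate, P. Forré, D. Krueger, and J. Skalse. The perils of optimizing learned reward functions: Low training error does not guarantee low regret. *ICML*, 2025.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[14] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

## Appendix A. Additional related work

**Feasible sets.** The constraints of (4) are those of [1, Proposition 3.2]. What we add is the objective and its relation to the gap. Describing a reward through nonnegative action losses, as in Appendix C, follows [3]. Poiani et al. [4] observed that suboptimal experts constrain these losses linearly and bound each one by a ratio of level to occupancy. The same ratios appear in $\kappa$. Their setting includes an optimal expert, whose gap is zero by construction.

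**Concentrability.** The inequality $\mathrm{Gap}\le\mathrm{Cov}$ can also be derived by a change of measure in the style of Kakade and Langford [9]. Single-policy concentrability is standard in offline RL [10] and has been used in offline IRL [11]. The main content of Theorem 3.4 is that this upper bound is attained instance by instance. Fluri et al. [12] give an exact linear description for a different problem: when a small average reward error guarantees low regret.

**Regret under reward uncertainty.** The hardness result of [7] concerns minimax regret over general uncertainty sets. Theorem 3.8 concerns a fixed policy and the special polytopes $\mathcal R(\mathcal D)$, and it gives approximation thresholds that our algorithms match.

## Appendix B. Proof of Theorem 3.2

Define
$$f(r)=\mathrm{SubOpt}(r,d^\star),\qquad g(r)=\min_k\{\epsilon^k+r^\top(d^k-d^\star)\}.$$
Both functions are continuous, and $g$ is concave. They satisfy
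$$g(r)-f(r)=\min_k\{\epsilon^k-\mathrm{SubOpt}(r,d^k)\}.$$
Consequently,
$$\mathcal R(\mathcal D)=\{r\in\mathcal C:f(r)\le g(r)\}\qquad\text{and}\qquad g\le f+\epsilon_{\min}.\tag{7}$$

**Lemma B.1.** *We have*
$$U=\max_{r\in\mathcal R(\mathcal D)}g(r),\qquad V=\max_{r\in\mathcal C}\min\{f(r),g(r)\}.$$
*The first maximum equals the value of (4).*

*Proof.* Consider the LP
$$\max_{r\in\mathcal C,\ z\in\mathbb R}\ z-r^\top d^\star\quad\text{s.t.}\quad z\le\epsilon^k+r^\top d^k\ \ \forall k,\qquad r^\top x\le z\ \text{ for all vertices }x\text{ of }\Phi.\tag{8}$$
A reward $r\in\mathcal C$ admits a feasible $z$ exactly when $r\in\mathcal R(\mathcal D)$, and the largest such $z$ gives objective $g(r)$. Thus (8) is feasible and has the finite value $\max_{\mathcal R(\mathcal D)}g$.

Since $M^\top\mathbf 1=(1-\gamma)\mathbf 1$, adding a positive constant to $v$ preserves $M^\top v\ge r$. Hence
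$$\{(1-\gamma)\mu_0^\top v:M^\top v\ge r\}=[J(r),\infty),$$
and (4) and (8) have the same value.

Attach multipliers $\lambda_k\ge0$ and $\nu_x\ge0$ to the two families of constraints in (8). The Lagrangian is
$$z\Big(1-\sum_k\lambda_k+\sum_x\nu_x\Big)+\sum_k\lambda_k\epsilon^k+r^\top\Big(\sum_k\lambda_kd^k-\sum_x\nu_xx-d^\star\Big).$$
Its supremum over $z\in\mathbb R$ and $r\in\mathcal C$ is finite exactly when $t:=\sum_k\lambda_k=1+\sum_x\nu_x$. In that case $t\ge1$, and we can write
$$\sum_k\lambda_k(d^k,\epsilon^k)=t(d,\epsilon),\qquad \sum_x\nu_xx=(t-1)y,$$
with $(d,\epsilon)\in\operatorname{conv}\mathcal D$ and $y\in\Phi$. Every such $(t,d,\epsilon,y)$ arises in this way. The supremum is then $t\epsilon+\sigma(td-(t-1)y-d^\star)$. By LP duality, the minimum defining $U$ is attained and equals the value of (8).

For $V$, fix $x\in\Phi$ and put $Q_x=\operatorname{conv}(\mathcal D\cup\{(x,0)\})$. The minimax theorem on the polytopes $Q_x$ and $\mathcal C$ gives
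$$\min_{(d,\epsilon)\in Q_x}\{\epsilon+\sigma(d-d^\star)\}=\max_{r\in\mathcal C}\min_{(d,\epsilon)\in Q_x}\{\epsilon+r^\top(d-d^\star)\}=\max_{r\in\mathcal C}\min\{r^\top(x-d^\star),\,g(r)\}.$$
Maximize over $x$, exchange the two maxima, and use $\max_x r^\top(x-d^\star)=f(r)$. ∎

*Proof of Theorem 3.2.* For $r\in\mathcal R(\mathcal D)$, (7) and Lemma B.1 give $f(r)\le g(r)\le U$ and $f(r)=\min\{f(r),g(r)\}\le V$. Thus $\mathrm{Gap}\le\alpha:=\min\{U,V\}$.

For the converse, choose $r_0\in\mathcal R(\mathcal D)$ with $g(r_0)=U$. Choose $r_1\in\mathcal C$ with $\min\{f(r_1),g(r_1)\}=V$. If $f(r_0)\ge\alpha$, then $\mathrm{Gap}\ge\alpha$.

Otherwise $f(r_0)<\alpha\le f(r_1)$, so some $r$ on the segment $[r_0,r_1]\subseteq\mathcal C$ has $f(r)=\alpha$. Both endpoints satisfy $g\ge\alpha$, so concavity gives $g(r)\ge\alpha=f(r)$. By (7), $r\in\mathcal R(\mathcal D)$, and again $\mathrm{Gap}\ge\alpha$.

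Finally, $U=g(r_0)\le f(r_0)+\epsilon_{\min}\le\mathrm{Gap}+\epsilon_{\min}$. ∎

*Proof of Corollary 3.3.* For part 1, take $t=1$ in $U$, and give $(x,0)$ weight zero in $V$.

For part 2, Lemma B.1 shows that $V\le\delta$ if and only if every $r\in\mathcal C$ with $f(r)>\delta$ has $g(r)\le\delta$. This is (5), so the characterization follows from Theorem 3.2. Under (3), $d^\star$ is optimal for $r'$. Therefore
$$r^\top(d^\star-d^k)>r'^\top(d^\star-d^k)=\mathrm{SubOpt}(r',d^k)\ge\epsilon^k-\delta,$$
which gives (5). ∎

## Appendix C. Proof of Theorem 3.4

**Upper bound.** We may assume $\mathrm{Cov}<\infty$. Let $\lambda$ be optimal in (6), and let $t=\sum_k\lambda_k$. Comparing total masses gives $t\ge1$. Write $\sum_k\lambda_k(d^k,\epsilon^k)=t(d,\epsilon)$.

The vector $td-d^\star$ is nonnegative, has mass $t-1$, and satisfies $M(td-d^\star)=(t-1)(1-\gamma)\mu_0$. Hence it equals $(t-1)y$ for some $y\in\Phi$, where $y$ is arbitrary if $t=1$. It follows that $U\le t\epsilon+\sigma(0)=\mathrm{Cov}$.

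**Lower bound.** Let $c=\min\{\mathrm{Cov},\theta\}$. The dual of the covering program is
$$\sup\{\ell^\top d^\star:\ \ell\ge0,\ \ell^\top d^k\le\epsilon^k\ \ \forall k\}.$$
It is feasible at $\ell=0$. So it attains the value $\mathrm{Cov}$ when that is finite, and it is unbounded otherwise. Decreasing entries of $\ell$ toward zero preserves feasibility. We may therefore choose a feasible $\ell$ supported on $Z$ with $\ell^\top d^\star=c$. Then $\|\ell\|_\infty\le c/d_{\min}\le\theta/d_{\min}$.

In each state $s$, choose an action $a_s$ minimizing $\ell(s,a)\,d^\star(s,a)$. Obtain $\ell'$ from $\ell$ by setting the entries $(s,a_s)$ to zero. This removes at most a $1/|A|$ fraction of $\ell^\top d^\star$, and it removes nothing if $d^\star$ is avoidable. Thus $\ell'^\top d^\star\ge\beta c$.

On the box, let $r=\mathbf 1-\ell'$. This lies in $\square$ because $\|\ell'\|_\infty\le1$. On the simplex, let
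$$r=\frac{1+\|\ell'\|_1}{n}\,\mathbf 1-\ell'.$$
Its entries sum to one. They are nonnegative because $(n-1)\|\ell'\|_\infty\le1$ implies $n\|\ell'\|_\infty\le1+\|\ell'\|_1$.

The occupancy $x$ of the policy $s\mapsto a_s$ has $\ell'^\top x=0$. Hence, in both cases, $\mathrm{SubOpt}(r,d)=\ell'^\top d$ for every $d\in\Phi$. In particular, $\mathrm{SubOpt}(r,d^k)\le\epsilon^k$ for all $k$, and $\mathrm{SubOpt}(r,d^\star)\ge\beta c$. This proves the lower bound.

If $\beta=1$ and $\mathrm{Gap}<\theta$, the lower bound forces $\mathrm{Cov}<\theta$. If $\beta=1$ and $\mathrm{Cov}<\theta$, the two bounds coincide. ∎

**Sharpness.** Consider an MDP with one state, so that $n=|A|$.

- Let $d^\star=e_1$, with demonstrators $(e_a,0)$ for $a\ge2$. Then $\mathrm{Cov}=\infty$. The feasible rewards are those with $r_2=\dots=r_n\ge r_1$, so $\mathrm{Gap}=\theta$ for both reward classes.
- Let $d^\star$ be uniform, with demonstrators $(e_a,\epsilon)$ for all $a$, where $0<\epsilon\le\theta$. Then $\mathrm{Cov}=\epsilon$. For feasible $r$, the numbers $\max_b r_b-r_a$ are at most $\epsilon$ and one of them is zero. Thus $\mathrm{Gap}\le(1-1/|A|)\epsilon$, matching the lower bound.

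*Proof of Corollary 3.5.* For $i\in Z$, let $\kappa_i=\min_{k:\,d_i^k>0}\epsilon^k/d^k_i$. If some $\kappa_i=\infty$, then $\mathrm{Cov}=\kappa=\infty$.

Otherwise, let $k(i)$ attain $\kappa_i$. For each $i\in Z$, add weight $d_i^\star/d_i^{k(i)}$ to demonstrator $k(i)$. This gives a cover of cost $\sum_{i\in Z}d_i^\star\kappa_i\le\kappa$. Conversely, every cover costs at least $\kappa_i\sum_k\lambda_kd_i^k\ge\kappa_id_i^\star$ for each $i\in Z$. Hence
$$d_{\min}\kappa\le\mathrm{Cov}\le\kappa.$$
Theorem 3.4 now gives the two-sided bound, and with it parts 1 and 2.

For part 3, we have $\mathrm{Gap}=\mathrm{Cov}<\infty$. The covering program has $|Z|\le|S|$ nontrivial constraints, so a basic optimal solution has at most $|S|$ positive weights. The corresponding sub-dataset has the same covering cost, so its gap is at most $\mathrm{Gap}$. Removing demonstrators cannot decrease the gap, which gives equality. ∎

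## Appendix D. Proof of Proposition 3.6

Let $p_i=\max_{x\in\Phi}x_i$ and $p_{\max}=\max_ip_i$. For $t\in[0,1]$, the reward $r_{i,t}=(1-t)\mathbf 1/n+te_i$ lies in $\Delta$ and satisfies
$$\mathrm{SubOpt}(r_{i,t},d)=t(p_i-d_i)\le tp_i\qquad\forall d\in\Phi.\tag{9}$$

**Part 1.** On the simplex, we may assume $w>0$. Choose $i\notin Z$ with $p_i=w$, and let $t=\min\{1,\epsilon_{\min}/w\}$. By (9), $r_{i,t}$ is feasible and $\mathrm{SubOpt}(r_{i,t},d^\star)=\min\{\epsilon_{\min},w\}$.

On the box, let $r$ equal $0$ on $Z$ and $\epsilon_{\min}$ elsewhere. All returns lie in $[0,\epsilon_{\min}]$, so $r$ is feasible. A policy avoiding $Z$ earns $\epsilon_{\min}$, whereas $d^\star$ earns $0$.

**Part 2.** Let $0\le\delta<w$, and take $r=e_i$ with $i$ as above. Then $\mathrm{SubOpt}(r,d^\star)=w>\delta$. For every $k$ and every $r'$ under which $d^\star$ is optimal,
$$(r-r')^\top(d^\star-d^k)=-d_i^k-\mathrm{SubOpt}(r',d^k)\le0.$$
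Hence (3) fails.

**Part 3.** By (9), $G_0\le p_{\max}$. It therefore suffices to prove
$$w\ge(1-\gamma)p_{\max}.\tag{10}$$
Choose a stationary policy $\pi$ and a pair $(s,a)$ with $d^\pi(s,a)=p_{\max}$. Let $T$ be the time of the first visit to $s$, with the convention $\gamma^\infty=0$. Then $p_{\max}\le\mathbb E^\pi[\gamma^T]$.

Modify $\pi$ only at $s$, so that it plays an action $a'$ with $(s,a')\notin Z$. The law of $T$ is unchanged. The new policy therefore gives $(s,a')$ occupancy at least $(1-\gamma)\mathbb E^\pi[\gamma^T]$, which proves (10). ∎

## Appendix E. Proof of Theorem 3.7

**Part 1.** For $d\in\Phi$, the entries of $d-d^\star$ sum to zero. On the box we thus have $\sigma(d-d^\star)=\|(d^\star-d)_+\|_1$. Writing $\lambda_0=1-\sum_{k\ge1}\lambda_k$, we obtain
$$V=\max_{x\in\Phi}\ \min_{\lambda_0,\dots,\lambda_K\ge0}\Big\{\sum_{k\ge1}\lambda_k\epsilon^k+\sum_{i\in Z}\Big(d_i^\star-\sum_{k\ge1}\lambda_kd_i^k-\lambda_0x_i\Big)_+\Big\}.$$
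For every $\lambda$, the expression in braces is largest when $x$ vanishes on $Z$. Such an $x\in\Phi$ exists by avoidability, which proves the formula. One auxiliary variable per positive part turns it into an LP. Together with (4) and Theorem 3.2, it computes the gap.

**Part 2.** The number $U$ is given by (4), and $G_0=\max_i(p_i-d_i^\star)$ requires $n$ further LPs. Both are upper bounds on $G:=\mathrm{Gap}$.

If $\epsilon_{\min}\le w$, then $G\ge\epsilon_{\min}$ by Proposition 3.6. Hence $U\le G+\epsilon_{\min}\le2G$.

In general, put $t=\sqrt{1-\gamma}$. If $\epsilon_{\min}\le G/t$, then $U\le(1+1/t)G$ and we are done.

Suppose instead that $\epsilon_{\min}>G/t$. Then $\epsilon_{\min}>G\ge\min\{\epsilon_{\min},w\}$, which forces $G\ge w$. By (10), $G\ge t^2p_{\max}$, and so $\epsilon_{\min}>tp_{\max}$. By (9), every $r_{i,t}$ is then feasible. Maximizing over $i$ gives $G\ge tG_0$, so $B\le G/t$. ∎

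## Appendix F. Proof of Theorem 3.8

**Label Cover.** An instance consists of a bipartite graph with sides $X$ and $[K]$, an edge set $E$, and a map $\varphi_e:[q]\to[q]$ for each edge. We assume there are no isolated vertices. Labels $(a_j)_{j\in X}$ and $(b_k)_{k\in[K]}$ satisfy the edge $e=(j,k)$ if $\varphi_e(a_j)=b_k$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition [13, 14]. For every $\xi>0$ there is a $q$ such that it is NP-hard to distinguish value $1$ from value at most $\xi$.

Fix a rational $\zeta\in(0,\eta/3]$ and take $\xi=\zeta^2$. Given an instance, set
$$p=\frac1{4Kq},\qquad L=\Big\lceil\frac{2K}{\zeta^2p}\Big\rceil,\qquad\gamma=1-\frac1L,\qquad c=\gamma p,\qquad\epsilon=\frac{\zeta(1+\zeta)c}{K}.$$
Since $\gamma\ge1/2$, we have $\epsilon\ge\zeta p/(2K)$. Therefore
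$$1/L\le\zeta\epsilon.\tag{11}$$

**The MDP.** The actions are $\{0,1,\dots,q\}$. There are $L$ sink states, and to *exit* means to move to a uniformly random sink.

| State | Initial mass | Action $0$ | Action $a\ge1$ |
|---|---|---|---|
| Choice state $j\in X$ | $p\deg(j)/\lvert E\rvert$ | Exit | Draw a uniform edge $e=(j,k)$ at $j$ and move to $(k,\varphi_e(a))$ |
| Gate $k\in[K]$ | $\zeta pq$ | Move to $(k,b)$ with $b$ uniform in $[q]$ | Exit |
| Payoff state $(k,b)\in[K]\times[q]$ | $0$ | Stay | Exit |
| Bonus state $o$ | $\tau\epsilon$ | Stay | Stay |
| Each sink | Equal share of the rest | Exit | Exit |

The initial mass outside the sinks is $p+\zeta/4+\tau\epsilon<1$, so $\mu_0$ is well defined.

The ground-truth policy always plays $0$. Demonstrator $k$ plays $1$ at gate $k$ and at $o$, plays $0$ elsewhere, and has level $\epsilon$. The construction takes polynomial time. If $\tau=1$, the pair $(o,1)\notin Z$ can have occupancy $\epsilon$, so $\epsilon_{\min}\le w$.

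**Decomposing a reward.** Write $r\in\Delta$ as $r^{\rm pay}+r^{\rm bon}+r^{\rm rest}$. The three terms are its restrictions to the pairs $((k,b),0)$, to the pairs at $o$, and to all other pairs. Define
$$\rho_{k,b}=r((k,b),0),\qquad m_k=\sum_b\rho_{k,b},\qquad F(\rho)=\max_{(a_j)\in[q]^X}\ \frac1{|E|}\sum_{e=(j,k)\in E}\rho_{k,\varphi_e(a_j)}.$$

A payoff state can be entered only at time $1$. Staying there forever earns normalized return $\gamma\rho_{k,b}$, which is optimal for $r^{\rm pay}$. Under this reward, the choice states together contribute $cF(\rho)$ at best, and they contribute zero under action $0$. Gate $k$ contributes $c\zeta m_k$ under action $0$ and zero otherwise. Hence
$$\mathrm{SubOpt}(r^{\rm pay},d^\star)=cF(\rho),\qquad\mathrm{SubOpt}(r^{\rm pay},d^k)=cF(\rho)+c\zeta m_k.\tag{12}$$

The state $o$ is disconnected from the others. The suboptimalities under $r^{\rm pay}$ and $r^{\rm bon}$ therefore add, and the latter lies in $[0,\tau\epsilon]$.

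Each remaining pair has occupancy at most $1/L$ under every policy. Indeed, a given sink has probability at most $1/L$ at every time. Every other remaining pair is used at most once per trajectory, and $1-\gamma=1/L$. So $0\le(r^{\rm rest})^\top d\le1/L$ for all $d\in\Phi$. By (11),
$$\big|\mathrm{SubOpt}(r,d)-\mathrm{SubOpt}(r^{\rm pay},d)-\mathrm{SubOpt}(r^{\rm bon},d)\big|\le\zeta\epsilon.\tag{13}$$
The left side is zero when $r^{\rm rest}=0$.

**Completeness.** Suppose the labels $(a_j)$ and $(b_k)$ satisfy every edge. Put $\rho_{k,b_k}=\zeta/K$ for each $k$, put $r(o,1)=1-\zeta$, and set all other entries to zero. Then $r\in\Delta$ and $F(\rho)=m_k=\zeta/K$.

Every demonstrator acts optimally at $o$. By (12),
$$\mathrm{SubOpt}(r,d^k)=\frac{c\zeta(1+\zeta)}K=\epsilon.$$
Thus $r$ is feasible, and
$$\mathrm{Gap}\ge\mathrm{SubOpt}(r,d^\star)=\frac{\epsilon}{1+\zeta}+(1-\zeta)\tau\epsilon\ge(\tau+1-2\zeta)\epsilon\ge(\tau+1-\eta)\epsilon.$$

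**Soundness.** Suppose the value is at most $\zeta^2$. Take any $r\in\mathcal R(\mathcal D)$ and put $m=\max_km_k$. We claim that
$$F(\rho)\le\zeta^2m.$$
This is clear if $m=0$. Otherwise, fix any labels $(a_j)$. For each $k$, choose $b_k$ at random so that $\mathbb P(b_k=b)\ge\rho_{k,b}/m$ for all $b$, which is possible because $m_k\le m$. The expected fraction of satisfied edges is at least
$$\frac1{m|E|}\sum_{e=(j,k)\in E}\rho_{k,\varphi_e(a_j)}.$$
It is also at most $\zeta^2$, which proves the claim.

Feasibility of $r$, together with (12) and (13), gives $c\zeta m\le(1+\zeta)\epsilon$. Hence $cF(\rho)\le\zeta(1+\zeta)\epsilon\le2\zeta\epsilon$. Applying (12) and (13) to $d^\star$ yields
$$\mathrm{SubOpt}(r,d^\star)\le2\zeta\epsilon+\tau\epsilon+\zeta\epsilon\le(\tau+\eta)\epsilon.$$
Since $r\in\mathcal R(\mathcal D)$ was arbitrary, $\mathrm{Gap}\le(\tau+\eta)\epsilon$. ∎
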